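# Persistence Probabilities for von Mises and U-Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Let a U-statistic have Hoeffding rank $r$ and a kernel with a finite moment of some order $q>\max(2,r)$. We prove that it exceeds its mean at all sample sizes up to $n$ with probability asymptotic to $Cn^{-r/2}$, $C>0$, and we obtain the invariance principle conditioned on this event. Nothing is assumed about the smoothness or the spectrum of the kernel. Examples of even rank show that the number of moments must grow linearly with $r$. The main tool is an invariance principle whose relative error is small uniformly in the time horizon. It holds for polynomial statistics under a moment condition and a regularity condition on the limit.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ with law $F$ on a measurable space. A kernel of order $m$ is a symmetric measurable real function of $m$ variables, and $\|\cdot\|_q$ is the norm of $L^q(F^m)$. A kernel is degenerate if its $F$-integral in any one variable vanishes almost everywhere. Constants count as degenerate kernels of order 0. Put

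$$U_n(h)=\sum h(X_{i_1},\dots,X_{i_m}),\tag{1.1}$$

the sum running over the $(n)_m=n(n-1)\cdots(n-m+1)$ tuples of distinct indices not exceeding $n$. The unbiased estimator $\hat U_n=U_n(h)/(n)_m$ of $\mu=\int h\,dF^m$ has the Hoeffding decomposition

$$\hat U_n-\mu=\sum_{j=1}^m\binom mj\frac{U_n(h_j)}{(n)_j},\tag{1.2}$$

with $h_j$ degenerate of order $j$. The rank of a nonconstant kernel is the least $r$ with $h_r\ne0$.

For a degenerate $f\in L^2(F^m)$ let $W_t(f)$ be the multiple Wiener–Itô integral of $f\otimes1_{[0,t]^m}$ with respect to white noise of intensity $F\times dt$. This is a continuous martingale with $EW_t(f)^2=m!\,t^m\|f\|_2^2$. For $m=2$ it is the double Kiefer integral of Dehling, Denker and Philipp [7] with the diagonal removed.

The thesis of [7] is that $W$ is to degenerate statistics what Brownian motion is to sums. For sums, Brownian motion also governs the rare events of fluctuation theory. The basic fact is that a centred random walk with finite positive variance stays positive for $n$ steps with probability asymptotic to $Cn^{-1/2}$. We ask for the corresponding law for U-statistics, that is, for the tail of

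$$\tau=\min\{n\ge m:\hat U_n\le\mu\}.$$

The limit law of $\hat U_n$ depends on infinitely many parameters as soon as $r\ge2$. The exponent of this tail turns out to depend on none of them.

**Theorem 1.** *Let $h$ be a kernel of order $m$ and rank $r$ with $\|h\|_q<\infty$ for some $q>\max(2,r)$. Then there are constants $0<C(h)<\infty$ and $c>0$, depending on $h$ and $F$, such that*

$$P(\tau>n)=C(h)\,n^{-r/2}\bigl(1+O(n^{-c})\bigr).\tag{1.3}$$

Put $T_n=n^{r/2}(\hat U_n-\mu)$ and $W_t=\binom mrW_t(h_r)$. Here and later $T(t)$ denotes the linear interpolation of a sequence $T_n$.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and let $0<a<1$. Given $\tau>n$, the process $\{T(nt),a\le t\le1\}$ converges in law in $C[a,1]$. If $r\le2$, the limit is the law of $\{t^{-r/2}W_t\}$ under the probability measure with density*

$$a^{-r}\,W_a\,1\{W_t>0\text{ for }a\le t\le1\}\big/EW_1^+.\tag{1.4}$$

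*In particular, for $r\le2$ and $x>0$,*

$$P(T_n\le x\mid\tau>n)\to E(W_1;\,0<W_1\le x)/EW_1^+.\tag{1.5}$$

For $r=1$ these formulas describe the Brownian meander and the Rayleigh law. For $r\ge3$ the limit is a finite mixture of laws of the same type, described in Sect. 5. We do not identify the weights.

**Corollary 1.** *Let $h\neq0$ be degenerate of order two, with $\|h\|_q<\infty$ for some $q>2$. Then $E|U_\tau(h)|<\infty$ and*

$$C(h)=E|U_\tau(h)|\cdot EW_1^+/E(W_1^+)^2 .$$

**Corollary 2.** *Suppose in addition that $E|h(X_1,X_1)|^q<\infty$. Then the von Mises statistic $V_n=\sum_{i,j\le n}h(X_i,X_j)$ satisfies, for some $C,c>0$,*

$$P(V_k>EV_k\text{ for }2\le k\le n)=Cn^{-1}\bigl(1+O(n^{-c})\bigr).$$

These results come from a general invariance principle. By a *polynomial statistic* we mean a finite sum

$$T_n=\sum_\alpha b_\alpha(n)\,n^{-m_\alpha/2}U_n(f_\alpha),\qquad b_\alpha(n)=b_\alpha+O(n^{-1/2}),\tag{1.6}$$

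where $f_\alpha\in L^2$ is degenerate of order $m_\alpha\ge0$ and the coefficients are nonrandom vectors in $\mathbb R^d$. Its limit in logarithmic time is the stationary continuous process

$$\xi(u)=\sum_\alpha b_\alpha e^{-um_\alpha/2}W_{e^u}(f_\alpha).$$

An inequality $x>\eta$ for a vector refers to all coordinates, and infima are taken over coordinates as well as time. Put

$$p(l,n)=P(T_k>0\text{ for }l\le k\le n),\qquad p^*(u)=P(\xi>0\text{ on }[0,u]).$$

We write $\ll$ for $O(\cdot)$ and use the condition

$$P(\xi(0)>0)>0,\qquad P\bigl(|\inf\nolimits_{[0,1]}\xi|\le\varepsilon\bigr)\ll\varepsilon^{c}\quad\text{for some }c>0.\tag{1.7}$$

It is automatic in the situation of Theorem 1 (Lemma 3.2). For arbitrary $\xi$ its second half holds for $\xi-a$ for almost every real $a$, because a distribution function is differentiable almost everywhere.

**Theorem 3.** *Let $T_n$ be a polynomial statistic satisfying (1.7). Then $p^*(u)\sim\kappa e^{-\theta u}$ for some $\theta\ge0$ and $\kappa>0$. Suppose that all $f_\alpha$ lie in $L^q$ for some $q>\max(2,2\theta)$. Then there is $c>0$ such that*

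$$\sup_{n\ge3l}\left|\frac{p(l,n)}{p^*(\log(n/l))}-1\right|\ll l^{-c},\tag{1.8}$$

*and for each fixed $l$*

$$p(l,n)=n^{-\theta}\bigl(C_l+O(n^{-c})\bigr).\tag{1.9}$$

*Here $C_l\ge0$, and $C_l>0$ for all large $l$.*

A finite variance suffices for the weak invariance principle in every order [18]. It does not suffice for Theorem 1, and neither does any other fixed moment.

**Theorem 4.** *Let $r\ge6$ be even and $2\le q<1+3r/8$. There are a law $F$ and a degenerate kernel $h\neq0$ of order $r$ with $\|h\|_q<\infty$ and $\limsup n^{r/2}P(\tau>n)=\infty$.*

The exact moment threshold is left open, as is the case $q=2$ for rank two.

For $m=1$ the asymptotics of $P(\tau>n)$ are classical under a finite variance (see [12]), and Theorem 2 is due to Iglehart [16] and Bolthausen [2]. For coin tossing and $h(x,y)=-xy$, the time $\tau$ is an exit time through a square-root boundary. Such times were studied for random walks by Blackwell and Freedman [1], Breiman [3], Greenwood and Perkins [14], and Denisov, Sakhanenko, Terveer and Wachtel [9]. Breiman used the killed Ornstein–Uhlenbeck process, and the role of the zeros of Hermite polynomials appears in Shepp [22]. Denisov and Wachtel [10] obtained exact asymptotics for random walks in cones of $\mathbb R^d$. The papers [9, 10] construct harmonic functions from explicit finite-dimensional ones, and in their settings they also reach the endpoint $q=2\theta$ when $\theta>1$.

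For U-statistics, Chow, de la Peña and Teicher [6] considered $\tau$ for product kernels and drew information on its moments from a Wald equation. De la Peña and Lai [8] extended that equation to general kernels. We know of no earlier determination of the order of $P(\tau>n)$ for general kernels, even when $m=2$. Almost sure approximations such as those of [7] and [4] do not give it, since they do not control the error on an event whose probability tends to zero.

Moment bounds and a conditional coupling are collected in Sect. 2, and the limit process is studied in Sect. 3. Theorem 3 is proved in Sect. 4, Theorems 1 and 2 with their corollaries in Sect. 5, and Theorem 4 in Sect. 6. Section 7 allows a remainder term in (1.6), and Sect. 8 gives examples.

## 2. Preliminaries

In this section $T_n$ is given by (1.6), with all $f_\alpha\in L^q$ for some $q>2$. We write $P_N,E_N$ for conditioning on $\mathcal F_N=\sigma(X_1,\dots,X_N)$. The white noise is independent of the sample. The positive constants $c,C$ may change from line to line. They and the implied constants may depend on the statistic and on parameters declared fixed, but not on the sample or on time indices. Paths carry the supremum norm over time and coordinates. A *test functional* is a function $\varphi$ on a path space with $|\varphi|\le1$ and Lipschitz constant at most 1.

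We may assume that the space $L_0^2$ of centred functions in $L^2(F)$ is separable. For each $i$ let $Y_i$ be one of the two random linear functionals

$$g\mapsto g(X_i),\qquad g\mapsto W_i(g)-W_{i-1}(g)$$

on $L^2_0$. Both are centred isometries into $L^2(P)$, and both satisfy $\|Y_i(g)\|_q\ll\|g\|_q$. For distinct indices the map $g_1\otimes\dots\otimes g_m\mapsto Y_{i_1}(g_1)\cdots Y_{i_m}(g_m)$ extends to an isometry. Summing as in (1.1) defines a mixed statistic $U_n^Y(f)$.

With the first choice for all $i$ this is $U_n(f)$. With the second choice for all $i$ it is the integral $W_n(f)$ restricted to the unit cubes with distinct indices, and then

$$E\bigl(U_n^Y(f)-W_n(f)\bigr)^2=m!\,(n^m-(n)_m)\|f\|_2^2\ll n^{m-1}\|f\|_2^2.\tag{2.1}$$

**Lemma 2.1.** *For $f$ degenerate of order $m\ge1$ and $0\le j<n$,*

$$\Bigl\|\max_{j\le k\le n}|U^Y_k(f)-U^Y_j(f)|\Bigr\|_q\ll(n-j)^{1/2}n^{(m-1)/2}\|f\|_q .$$

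*The same holds for $W_t(f)$, $j\le t\le n$, with $\|f\|_2$ on the right. The constants depend only on $m$ and $q$.*

*Proof.* The $i$-th increment is $mY_i(g_i)$, where $g_i(x)=U^Y_{i-1}(f(x,\cdot))$. These increments are martingale differences. Induction on $m$ and Fubini's theorem give $E\|g_i\|_q^q\ll n^{q(m-1)/2}\|f\|_q^q$. Now apply the inequalities of Burkholder and Minkowski. For $W$ use Doob's inequality and the equivalence of moments on a Wiener chaos [17]. □

For $f$ degenerate of order $m$ and $0\le s\le m$ define the random degenerate kernel

$$f^{N,s}(x_1,\dots,x_s)=U_N(f(x_1,\dots,x_s,\cdot)).$$

Thus $f^{N,m}=f$. If $U'$ is formed from $X_{N+1},X_{N+2},\dots$, then

$$U_{N+k}(f)=\sum_{s=0}^m\binom msU_k'(f^{N,s}).\tag{2.2}$$

We measure the influence of the first $N$ observations by

$$R_N=1+N^{-1/2}\max_{\alpha,\ s<m_\alpha}\|f_\alpha^{N,s}\|_q^{1/(m_\alpha-s)}.$$

Hence

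$$\|f_\alpha^{N,s}\|_q\ll(R_N\sqrt N)^{m_\alpha-s},\qquad0\le s\le m_\alpha.\tag{2.3}$$

**Lemma 2.2.** *We have $ER_N^q\ll1$, and $E_NR_n^q\ll1+(N/n)^{q/2}R_N^q$ for $n\ge N$.*

*Proof.* Let $j=m_\alpha-s\ge1$ and apply (2.2) to $f_\alpha(x_1,\dots,x_s,\cdot)$. By Lemma 2.1, Fubini's theorem and (2.3),

$$\bigl(E_N\|f_\alpha^{n,s}\|_q^q\bigr)^{1/q}\ll\sum_{i=0}^jn^{i/2}(R_N\sqrt N)^{j-i}\ll(\sqrt n+R_N\sqrt N)^j.$$

Jensen's inequality gives $E_N\|f_\alpha^{n,s}\|_q^{q/j}\ll(\sqrt n+R_N\sqrt N)^q$, which is the second claim. The first follows in the same way from $E\|f_\alpha^{N,s}\|_q^q\ll N^{qj/2}$. □

Let $W_{N,t}$ be defined like $W_t$, with $[N,t]$ in place of $[0,t]$. In view of (2.2), the Gaussian continuation of $T$ after time $N$ is

$$T^N(t)=\sum_\alpha b_\alpha t^{-m_\alpha/2}\sum_s\binom{m_\alpha}sW_{N,t}(f_\alpha^{N,s}),\qquad t\ge N.$$

For fixed $p\ge2$ and $v>0$, and for all $t\ge NR_N^2$,

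$$\Bigl(E_N\sup_{t\le t'\le te^v}|T^N(t')-\xi(\log t')|^p\Bigr)^{1/p}\ll R_N(N/t)^{1/2}.\tag{2.4}$$

Indeed, a term with $s<m_\alpha$ contributes $\ll(R_N\sqrt{N/t})^{m_\alpha-s}$ by (2.3). The difference $W_t(f_\alpha)-W_{N,t}(f_\alpha)$ is a martingale in a fixed chaos with variance $\ll Nt^{m_\alpha-1}$. Doob's inequality and the equivalence of moments apply to both, so (2.4) holds for every $p$, however large.

**Lemma 2.3.** *There is $\beta\in(0,1)$ with the following properties, where $\eta_N=N^{-\beta}$ and all paths are restricted to $[N,N^{1+\beta}]$.*

(a) *Almost surely, the $P_N$-laws of $T$ and $T^N$ have a coupling in which the paths are more than $\eta_N$ apart with probability $\ll R_N^q\eta_N$.*

(b) *The laws of $T(t)$ and $\xi(\log t)$ have a coupling in which the paths are more than $\eta_N$ apart with probability $\ll\eta_N$.*

*Proof.* We use Lindeberg's method for multilinear forms, as in [20, 21]. Put $L=N^\beta$. The exponents $c,C$ in this proof do not depend on $\beta$. Take a bounded number of degenerate kernels $g_j$ of bounded orders $s_j$ with $\|g_j\|_q\ll L^C$. On $[0,\lceil LN\rceil]$ consider the vector processes

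$$x_j(t)=N^{-s_j/2}U_t(g_j),\qquad y_j(t)=N^{-s_j/2}W_t(g_j),$$

the first linearly interpolated. We claim that for all test functionals

$$|E\varphi(x)-E\varphi(y)|\ll L^CN^{-c}.\tag{2.5}$$

Cut the time interval at integers into $K\le N$ pieces of length $\ll LN/K$. Replace both paths by the polygons through their values at the cuts. By Lemma 2.1 this costs $\ll L^CK^{1/q-1/2}$. Now $\varphi$ is a function of $O(K)$ real variables, with Lipschitz constant at most 1 for the Euclidean norm.

Convolve it with the centred normal law of covariance $K^{-2}I$. This changes it by $\ll K^{-1/2}$. The new function has directional derivatives of order $i\le3$ that are $\ll K^i$. With $p=\min(q,3)$, the remainder of its second order Taylor expansion at an increment $z$ is therefore $\ll K^p|z|^p$.

Switch the $Y_i$ one at a time from the first choice to the second. The vector of values at the cuts has the form $A+Y_i(D)$, where the vector $A$ and the vector of functions $D$ are independent of $Y_i$. Given $A$ and $D$, both choices of $Y_i(D)$ have mean zero and the same covariance matrix. By Lemma 2.1, applied with the index $i$ omitted, each coordinate of $Y_i(D)$ has $L^q$-norm $\ll L^CN^{-1/2}$. All switches together thus cost $\ll L^CK^{3p/2}N^{1-p/2}$. By (2.1) the final passage to $y$ costs $\ll L^CK^{1/2}N^{-1/2}$. The choice $K=[N^{(p-2)/20}]$ proves (2.5).

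In (a) we may assume that $N$ is large and $R_N\le L$, since otherwise the bound is trivial. Apply (2.5) under $P_N$ to $U'$ and the kernels $N^{-(m_\alpha-s)/2}f_\alpha^{N,s}$. The process $T^N(N+\cdot)$ is distributed as the image of $y$ under a linear map of bounded norm. By (2.2) and (1.6), $T(N+\cdot)$ is the image of $x$ under the same map, up to an error $\ll N^{-1/2}\sup|x|$. Also $E_N\sup|x|\ll L^C$. So the bounded Lipschitz distance between the two laws is $\ll L^CN^{-c}$.

The Prohorov distance is at most a constant times the square root of this, and is thus below $\eta_N$ if $\beta$ is small and $N$ is large. Strassen's coupling theorem gives (a); see [11, Chap. 11] for both facts. Part (b) follows in the same way from (2.5) with the kernels $f_\alpha$. □

## 3. The Limit Process

Choose an orthonormal basis $(e_k)$ of $L_0^2$ and put $Z_u=(e^{-u/2}W_{e^u}(e_k))_k$. The coordinates are independent stationary Ornstein–Uhlenbeck processes with generator $\frac12(\partial^2-x\partial)$. So $Z$ is a reversible Markov process whose invariant law $\gamma$ is a product of standard normal laws. There is a function $H$ with $\xi(u)=H(Z_u)$ a.s. for each $u$. On $L^2(\gamma)$, with norm $\|\cdot\|$, define

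$$Q_ug(z)=E\bigl(g(Z_u);\ \xi>0\text{ on }[0,u]\mid Z_0=z\bigr).$$

These operators form a semigroup of self-adjoint, positivity preserving contractions, and $p^*(u)=\langle1,Q_u1\rangle$.

We need two known results. The first is Nelson's hypercontractivity theorem [17, Chap. 5]: the transition operator of $Z$ over time $u$ is a contraction from $L^p$ to $L^{p'}$ if $e^{-u}\le(p-1)/(p'-1)$. Hence $Q_1$ maps $L^2$ into $L^3$. It also follows that $E|g(Z_0)g'(Z_v)|\le\|g\|_{5/3}\|g'\|_{5/3}$ for $v\ge1$. Apply this to $|g|^{6/5}$ and $|g'|^{6/5}$ and use Hölder's inequality. For any event $B$ we get

$$E\bigl(|g(Z_0)g'(Z_v)|;B\bigr)\le\|g\|\,\|g'\|\,P(B)^{1/6},\qquad v\ge1.\tag{3.1}$$

The second is a theorem of Glück [13, Theorem 1.1], which extends one of Miclo [19]. It says that a positivity preserving, power bounded operator on $L^2$ of a finite measure space has essential spectral radius less than 1 if it maps $L^2$ into some $L^p$ with $p>2$. This takes the place of the compactness available in finite dimension.

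**Lemma 3.1.** *Suppose $P(\xi(0)>0)>0$. Then $\|Q_1\|=e^{-\theta}$ with $0\le\theta<\infty$, and there is a positivity preserving orthogonal projection $\Pi$ of finite rank with*

$$\|e^{\theta u}Q_u-\Pi\|\ll e^{-cu}.$$

*Moreover $\kappa=\|\Pi1\|^2>0$, and $\kappa\le e^{\theta u}p^*(u)\le\kappa+O(e^{-cu})$.*

*Proof.* Each $Q_u=Q_{u/2}^2$ is nonnegative definite. Thus $Q_u=Q_1^u$ for rational $u>0$, and by weak right continuity for all $u>0$. Continuity of the paths gives $Q_u\ne0$ for small $u$, so $Q_1\ne0$.

By Glück's theorem, 1 is an isolated eigenvalue of $e^\theta Q_1$ of finite multiplicity. Let $\Pi$ be the projection on its eigenspace. The spectral theorem gives the asserted estimates. As a limit of positivity preserving operators, $\Pi$ preserves positivity. If $\Pi1$ were zero, $\Pi$ would vanish on all bounded functions, which is impossible. □

This proves the first assertion of Theorem 3. The next lemma is the source of the exponent $r/2$.

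**Lemma 3.2.** *Let $\xi(u)=e^{-ur/2}W_{e^u}(f)$, where $f\ne0$ is degenerate of order $r\ge1$. Then (1.7) holds, $\theta=r/2$, and $\Pi H^+=H^+$.*

*Proof.* Write $W=W(f)$. Since $W_1$ is centred and not zero, $P(\xi(0)>0)>0$.

If $|\inf_{[0,1]}\xi|\le\varepsilon$, then $|\inf_{[1,e]}W|\le\varepsilon'=e^{r/2}\varepsilon$. Start $W+2\varepsilon'$ at the first $t\ge1$ with $|W_t|\le\varepsilon'$ and stop it at zero. This gives a nonnegative martingale with initial value at most $3\varepsilon'$. Hence

$$P\bigl(|\inf\nolimits_{[0,1]}\xi|\le\varepsilon\bigr)\le3\varepsilon'/\sqrt\varepsilon+P(-\varepsilon'\le W_e\le\sqrt\varepsilon).$$

By the Carbery–Wright inequality [5], $P(|Y|\le x\|Y\|_2)\le Crx^{1/r}$ for nonzero polynomials $Y$ of degree at most $r$ in Gaussian variables, and hence for their nonzero $L^2$-limits. So the right side is $\ll\varepsilon^{1/(2r)}$, and (1.7) holds.

Optional stopping of $W$ at zero gives $Q_uH^+=e^{-ru/2}H^+$. The eigenfunction $\Pi1$ is nonnegative, is not zero, and vanishes off $\{H>0\}$. It is therefore not orthogonal to $H^+$, and the two eigenvalues coincide. □

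For the rest of this section and in Sect. 4 we assume all hypotheses of Theorem 3. We show that $T^N$ behaves like the stationary process, whatever the first $N$ observations were. For $v\ge1$ and a test functional $\varphi$ on paths over $[0,v]$ put

$$\Psi_\varphi(z)=E\bigl(\varphi(\xi);\ \xi>0\text{ on }[0,v]\mid Z_0=z\bigr).$$

**Lemma 3.3.** *Let $\lambda$ be a nonrandom step function on $[N,\infty)$ with $|\lambda(t)|\le2N/t$. Put $A_t=\{T^N>\lambda\text{ on }[N,t]\}$ and define $g_t$ by $g_t(Z_{\log t})=P_N(A_t\mid Z_{\log t})$. There is $g\ge0$ in the range of $\Pi$ with $\|g\|\ll R_N^q$ and*

$$\|(t/N)^\theta g_t-g\|\ll R_N^q(N/t)^c,\qquad t\ge N.\tag{3.2}$$

*For $\lambda=0$ write $g=g^N$. Then for fixed $v\geq1$ and all $t\ge N$,*

$$(t/N)^\theta E_N\bigl(\varphi(T^N(te^{\,\cdot}));\ T^N>0\text{ on }[N,te^v]\bigr)=\langle g^N,\Psi_\varphi\rangle+O\bigl(R_N^q(N/t)^c\bigr).\tag{3.3}$$

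*Proof.* Let $t_0=NR_N^2$. For $w\ge0$ put $t=t_0e^w$, $u=\log t$ and $G_w=e^{\theta w}g_t$. For $v\ge1$ in a bounded range consider the events

$$B_1=\bigl\{|\inf\nolimits_{[u,u+v]}\xi|\le e^{-w/4}\bigr\},$$

$$B_2=\Bigl\{\sup_{t\le t'\le te^v}\bigl(|T^N(t')-\xi(\log t')|+|\lambda(t')|\bigr)>e^{-w/4}\Bigr\}.$$

The interval $[u,u+v]$ is a union of boundedly many intervals of length one, so $P(B_1)\ll e^{-cw}$ by (1.7). By (2.4) with $p$ large, $P_N(B_2)\ll e^{-2(\theta+1)w}$. Outside $B_1\cup B_2$, the events $\{T^N>\lambda\text{ on }[t,te^v]\}$ and $\{\xi>0\text{ on }[u,u+v]\}$ coincide.

The latter event and $B_1$ depend only on $Z$ from time $u$ on. When they are integrated against $1_{A_t}$, the Markov property lets us replace $1_{A_t}$ by $g_t(Z_u)$. So for $\|g'\|\le1$, using (3.1),

$$|\langle g_{te^v}-Q_vg_t,g'\rangle|\le E_N\bigl(g_t(Z_u)|g'(Z_{u+v})|;B_1\bigr)+P_N(B_2)^{1/2}\ll e^{-cw}\|g_t\|+e^{-(\theta+1)w}.$$

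In other words,

$$\|G_{w+v}-e^{\theta v}Q_vG_w\|\ll e^{-cw}(1+\|G_w\|).\tag{3.4}$$

The operator $\bar Q=e^\theta Q_1$ is a contraction and $\|G_0\|\le1$. Hence (3.4) with $v=1$ shows that $G_0,G_1,\dots$ are bounded in norm. The errors $\Delta_i=G_{i+1}-\bar QG_i$ then have norm $\ll e^{-ci}$, and

$$G_j=\bar Q^jG_0+\sum_{i<j}\bar Q^{\,j-1-i}\Delta_i.$$

By Lemma 3.1, $G_j$ converges exponentially fast to $G_\infty=\Pi(G_0+\sum_i\Delta_i)$, and $G_\infty\ge0$. Using (3.4) with $1\le v\le2$ we get $\|G_w-G_\infty\|\ll e^{-cw}$ for all real $w\ge0$.

Put $g=R_N^{2\theta}G_\infty$. For $t\ge t_0$ the left side of (3.2) is $\ll R_N^{2\theta}(t_0/t)^c$. For $N\le t<t_0$ the same bound holds, because both terms have norm $\ll R_N^{2\theta}$. Decreasing $c$ so that $2\theta+2c\le q$ gives (3.2).

For $t\ge t_0$, the same comparison shows that the expectation in (3.3) differs from $\langle g_t,\Psi_\varphi\rangle$ by

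$$\ll\bigl(e^{-w/4}+P(B_1)^{1/2}\bigr)\|g_t\|+P_N(B_2)\ll e^{-(\theta+c)w}.$$

Multiply by $(t/N)^\theta=R_N^{2\theta}e^{\theta w}$ and use (3.2). For $t<t_0$ both main terms in (3.3) are again $\ll R_N^{2\theta}$. □

**Lemma 3.4.** *For $N\le M\le n$ and $0\le\eta\le2N/n$,*

$$P_N(T^N>-\eta\text{ on }[N,n])\ll R_N^q(N/n)^\theta,$$

$$P_N\bigl(T^N>-\eta\text{ on }[N,n],\ \inf\nolimits_{[M,n]}T^N\le\eta\bigr)\ll R_N^q(N/n)^\theta(N/M)^c.$$

*Proof.* The first bound follows from (3.2) with $\lambda_1=-\eta1_{[N,n]}$. It implies the second if $M=N$. Otherwise let $\lambda_2=-\eta1_{[N,M)}+\eta1_{[M,n]}$. The second probability is the difference of the values of $P_N(A_n)$ for $\lambda_1$ and $\lambda_2$. The two families $g_t$ agree for $t<M$, so by (3.2) their limits $g$ differ in norm by $\ll R_N^q(N/M)^c$. Now use (3.2) at $t=n$. □

## 4. Proof of Theorem 3

We first describe the plan. Like Denisov and Wachtel [10], we use the Gaussian approximation only on a final stretch $[N,n]$, where $n/N$ is a small power of $n$. There the coupling error is negligible compared with the probability of survival. We do not evaluate the contribution of the earlier observations. It is the same for all endpoints between $n$ and $2n$, and this makes $n^\theta p(l,n)$ a Cauchy sequence.

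Write

$$S(l,n)=\{T_k>0,\ l\le k\le n\},\qquad\kappa(l,n)=(n/l)^\theta p(l,n),\qquad\kappa^*(u)=e^{\theta u}p^*(u).$$

For $3l\le n\le l^{1+\beta}$ the interval $[\log l,\log n]$ is a union of $O(\log l)$ intervals of length one. Lemma 2.3(b) and (1.7) then give $|p(l,n)-p^*(\log(n/l))|\ll l^{-c_0}$ for some $c_0>0$. Fix $\delta>0$ with $\delta(\theta+1)<\min(\beta,c_0)$. For large $l$ we obtain

$$|\kappa(l,n)-\kappa^*(\log(n/l))|\ll l^{-\delta},\qquad3l\le n\le2l^{1+\delta}.\tag{4.1}$$

If $N\le M\le n\le N^{1+\delta}$, then $\eta_N\le(N/n)^{\theta+1}$. In this range Lemma 2.3(a), together with Lemma 3.4 for $\eta=2\eta_N$, gives

$$P_N(S(N,n))\ll R_N^q(N/n)^\theta,\tag{4.2}$$

$$P_N\bigl(T>-\eta_N\text{ on }[N,n],\ \inf\nolimits_{[M,n]}T\le\eta_N\bigr)\ll R_N^q(N/n)^\theta(N/M)^c.\tag{4.3}$$

To iterate (4.2) we must know that survival does not make $R_n$ large.

**Lemma 4.1.** *Fix $0\le\vartheta<q/2$ and let $P'$ be $P$ or $P_N$. If $P'(S(N,k))\le D(N/k)^\vartheta$ for $N\le k\le n$, then*

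$$E'(R_n^q;S(N,n))\ll(D+E'R_N^q)(N/n)^\vartheta.$$

*Proof.* Take $\vartheta<\vartheta'<q/2$. By Lemma 2.2 there is an integer $b\ge2$ such that $E_kR_{k'}^q\le C+(k/k')^{\vartheta'}R_k^q$ whenever $k'\ge bk$. If $n<bN$, the claim follows directly from Lemma 2.2. Otherwise choose integers $N=k_0<\dots<k_j=n$ with successive ratios in $[b,b^2]$. The quantities $y_i=(k_i/N)^\vartheta E'(R_{k_i}^q;S(N,k_i))$ satisfy

$$y_{i+1}\le b^{\vartheta-\vartheta'}y_i+Cb^{2\vartheta}D.$$

Hence $y_j\ll y_0+D$. □

**Lemma 4.2.** *For all $l\le n$ we have $E(R_n^q;S(l,n))\ll(l/n)^\theta(\log3n)^C$.*

*Proof.* For $N\le N'\le\max(2N,N^{1+\delta})$, Lemma 2.2, (4.2) and Lemma 4.1 give

$$E_N(R_{N'}^q;S(N,N'))\le C(N/N')^\theta R_N^q.\tag{4.4}$$

One can pass from $l$ to $n$ in $O(1+\log\log3n)$ such steps. Condition successively and use $ER_l^q\ll1$. □

For a test functional on paths over $[0,v]$, let $\varphi_n$ be its value at the path $u\mapsto T(ne^{u-v})$.

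**Lemma 4.3.** *There are nonnegative functions $\Gamma_{l,n}$ in the range of $\Pi$ with the following property. For fixed $v\ge1$ there is $n_0$ such that, if $n\ge\max(n_0,l^{1+\delta})$ and $n\le n'\le2n$, then*

$$(n'/l)^\theta E(\varphi_{n'};S(l,n'))=e^{\theta v}\langle\Gamma_{l,n},\Psi_\varphi\rangle+O(n^{-c}).\tag{4.5}$$

*Proof.* Put $K=[n^{1-\delta/2}]$ and $N=[n^{1-\delta/4}]$. For $n_0$ large we have $l\le K<N\le ne^{-v}$ and $2n\le K^{1+\delta}$.

Condition on $\mathcal F_N$ and replace $T$ by $T^N$ on $[N,n']$. If two paths are within $\eta_N$ of each other and just one is positive, the infimum of each lies in $[-\eta_N,\eta_N]$. By Lemma 2.3(a), the replacement therefore changes $E(\varphi_{n'};S(l,n'))$ by

$$\ll\eta_NE(R_N^q;S(l,N))+P\bigl(S(l,N),\ |\inf\nolimits_{[N,n']}T|\le\eta_N\bigr).$$

By Lemma 4.2 the first term is $\ll(l/n)^\theta(N/n)(\log n)^C$. The event in the second term is contained in

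$$S(l,K)\cap\bigl\{T>-\eta_K\text{ on }[K,n'],\ \inf\nolimits_{[N,n']}T\le\eta_K\bigr\}.$$

By (4.3), applied at time $K$, and Lemma 4.2, its probability is $\ll(l/n)^\theta(K/N)^c(\log n)^C$. Both terms are thus $\ll(l/n)^\theta n^{-c}$.

Now apply (3.3) with $t=n'e^{-v}$ and integrate over $S(l,N)$, bounding the error by Lemma 4.2. This gives (4.5) with $\Gamma_{l,n}=(N/l)^\theta E(g^N;S(l,N))$. □

Take $v=1$ and $\varphi=1$, so that $\Psi_\varphi=Q_11$. Then (4.5) reads

$$\kappa(l,n')=\langle\Gamma_{l,n},1\rangle+O(n^{-c}),\qquad n\le n'\le2n.\tag{4.6}$$

Thus $|\kappa(l,n')-\kappa(l,n)|\ll n^{-c}$. Summing over dyadic intervals, we find $\kappa_l\ge0$ such that, uniformly in $l$,

$$\kappa(l,n)=\kappa_l+O(n^{-c}),\qquad n\ge n_1=\max(n_0,\lceil l^{1+\delta}\rceil).$$

This is (1.9) with $C_l=l^\theta\kappa_l$.

For large $l$, (4.1) at $n=n_1$ and Lemma 3.1 give $\kappa_l=\kappa+O(l^{-c})$, so $C_l>0$. For $n\ge n_1$, both $\kappa(l,n)$ and $\kappa^*(\log(n/l))$ now equal $\kappa+O(l^{-c})$. Together with (4.1) and $\kappa^*\ge\kappa$, this proves (1.8) for large $l$. For each of the finitely many other $l$ the ratio in (1.8) is bounded, by (1.9). The proof of Theorem 3 is complete. □

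**Proposition 4.4.** *If $C_l>0$, there is $g_*\ge0$ in the range of $\Pi$ with $\langle g_*,1\rangle=1$ such that, for all $v\ge1$ and all test functionals,*

$$E(\varphi_n\mid S(l,n))\to e^{\theta v}\langle g_*,\Psi_\varphi\rangle=e^{\theta v}E\bigl(g_*(Z_0)\varphi(\xi);\ \xi>0\text{ on }[0,v]\bigr).\tag{4.7}$$

*Proof.* The main term of (4.5) does not depend on $n'$. Dyadic summation therefore shows that $(n/l)^\theta E(\varphi_n;S(l,n))$ converges. The $\Gamma_{l,n}$ are nonnegative and lie in a space of finite dimension, and by (4.6) their integrals tend to $\kappa_l$. A subsequence thus converges to a function $\kappa_lg_*$, which identifies all the limits. □

Since $Q_ug_*=e^{-\theta u}g_*$, the right side of (4.7) defines a probability law. For the same reason (4.7) extends by restriction to $0\le v<1$.

## 5. Proof of Theorems 1 and 2

By (1.2), $T_n=n^{r/2}(\hat U_n-\mu)$ is a polynomial statistic. Its kernels are $h_j\in L^q$, $r\le j\le m$, and its coefficients are $\binom mjn^{(r+j)/2}/(n)_j$ for $n\ge m$. Hence $\xi(\log t)=t^{-r/2}W_t$. By Lemma 3.2, Theorem 3 applies with $\theta=r/2$. Since $\{\tau>n\}=S(m,n)$, Theorem 1 follows once we know that $C_m>0$. As $C_l>0$ for large $l$, the next lemma suffices.

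**Lemma 5.1.** *For $m\le l\le n$ and every integrable kernel,*

$$P(\tau>n)\ge P(\hat U_k>\mu\text{ for }l\le k\le n)/l!.$$

*Proof.* For $k>m$, $\hat U_k$ is the average of the $k$ estimators obtained by deleting one observation. If $\hat U_k>\mu$, one of these also exceeds $\mu$. So if $\hat U_l>\mu$, successive deletions produce a permutation of $X_1,\dots,X_l$ after which $\hat U_k>\mu$ for all $m\le k\le l$. This permutation does not change $\hat U_k$ for $k\ge l$. Sum over the $l!$ permutations and use exchangeability. □

Proposition 4.4 gives the convergence in Theorem 2, and it remains to describe $g_*$. If $g$ is in the range of $\Pi$, then $|g|\le e^\theta Q_1|g|$. Equality holds because $e^\theta Q_1$ is a contraction. The range is therefore a vector lattice of finite dimension, so it has a basis of nonnegative functions with disjoint supports. It contains $H^+$, and all its members vanish off $\{H>0\}$. Consequently it is spanned by the functions $H1_{D_i}$ for some finite partition $(D_i)$ of $\{H>0\}$.

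Thus $g_*=\sum w_iH1_{D_i}$ with $w_i\ge0$. For every rank, the limit in Theorem 2 is the law of $\{t^{-r/2}W_t\}$ under the density

$$a^{-r}W_a\sum_iw_i1_{D_i}(Z_{\log a})\,1\{W_t>0\text{ for }a\le t\le1\}.\tag{5.1}$$

Formulas (1.4) and (1.5) follow from the next lemma.

**Lemma 5.2.** *If $r\le2$, then $g_*$ may be replaced in (4.7) by $H^+/EW_1^+$.*

*Proof.* Let $r=2$. Choose the basis $(e_k)$ so that $H=\sum\lambda_k(z_k^2-1)$, and let $\mathcal A$ be the $\sigma$-field generated by the $|z_k|$. The absolute values of the coordinates of $Z$ form a Markov process which determines $\xi$. Hence $\Psi_\varphi$ is $\mathcal A$-measurable, and $Q_u$ leaves $L^2(\mathcal A)$ invariant. Being self-adjoint, $Q_u$ commutes with conditioning on $\mathcal A$. We may therefore assume that $g_*$ is $\mathcal A$-measurable.

Suppose that $g_*/H$ is not constant on $\{H>0\}$. Its level sets then split $\{H>0\}$ into two sets $D',D''\in\mathcal A$ of positive measure, each a union of sets $D_i$. As $\langle H1_{D'},Q_1(H1_{D''})\rangle=0$, we have

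$$P(Z_0\in D',\ Z_1\in D'',\ \xi>0\text{ on }[0,1])=0.\tag{5.2}$$

Choose $\varepsilon>0$ such that both sets meet $\{H>2\varepsilon\}$ in positive measure. Let $H_\nu$ be the $\nu$-th partial sum of $H$. For large $\nu$, Doob's inequality gives

$$P\Bigl(\sup_{0\le u\le1}|\xi(u)-H_\nu(Z_u)|\ge\varepsilon\Bigr)<\tfrac14.$$

By martingale convergence, the set

$$J'=\{x\in\mathbb R^\nu:H_\nu(x)>\varepsilon,\ \gamma(D'\mid(z_1,\dots,z_\nu)=x)>\tfrac34\}$$

and its analogue $J''$ have positive measure for large $\nu$. Both are invariant under changes of sign. So both meet the open set $O=\{x\in(0,\infty)^\nu:H_\nu(x)>\varepsilon\}$ in positive measure.

The set $O$ is connected, since it is convex in the variables $x_k^2$. With positive probability, therefore, the first $\nu$ coordinates of $Z$ move within $O$ from $J'$ at time 0 to $J''$ at time 1. Given such a path, each of the three requirements in (5.2) fails with probability at most $1/4$. This contradicts (5.2), so $g_*$ is a multiple of $H^+$.

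For $r=1$, choose the basis so that $H$ is a positive multiple of $z_1$, and let $\mathcal A=\sigma(z_1)$. Then (5.2) is impossible because a half-line is connected. □

*Proof of Corollary 1.* The sequence $U_n=U_n(h)$ is a centred martingale, and $U_\tau\le0$. Hence $E(U_n;\tau>n)=E(|U_\tau|;\tau\le n)$, which increases to $E|U_\tau|$. By Theorem 1 and Lemma 4.1, $E(R_n^q\mid\tau>n)$ is bounded. Since $|U_n|/n\le R_n^2$ and $q>2$, the conditional laws of $U_n/n$ are uniformly integrable. By (1.3) and (1.5),

$$E(U_n;\tau>n)\to C(h)\,E(W_1^+)^2/EW_1^+.\qquad\square$$

*Proof of Corollary 2.* Put $f(x)=h(x,x)-Eh(X_1,X_1)$. Then $M_n=V_n-EV_n=U_n(h)+U_n(f)$ is a martingale. Moreover $T_n=M_n/n$ is a polynomial statistic with $\xi(\log t)=W_t(h)/t$. By Lemma 3.2, (1.9) holds with $\theta=1$, and we must show that $C_2>0$. We have

$$E(M_{n+1};S(2,n+1))=E(M_{n+1}^+;S(2,n))\ge E(M_n;S(2,n))\ge\dots\ge EM_2^+>0.$$

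If $C_2=0$, Lemma 4.1 applies with some $\vartheta>1$. Since $|M_n|\ll nR_n^q$, it gives $E(M_n;S(2,n))\to0$, a contradiction. □

## 6. Proof of Theorem 4

We construct a kernel for which one rare observation changes the exponent for a long time. It suffices to treat $q$ close to $1+3r/8$, so we assume $q>\max(2+r/8,r/4)$. Choose $\rho$ with $q-1<\rho<3r/8$. Then $\rho>1+r/8$.

Let $\mathrm{He}_k$ denote the monic Hermite polynomials for the standard normal law, and let $J=(-\pi/\sqrt r,\pi/\sqrt r)$. The odd function $y=e^{-x^2/4}\mathrm{He}_{r-1}$ solves $y''+(r-\frac12-\frac{x^2}4)y=0$. By Sturm's comparison theorem, its only zero in $\bar J$ is 0. Recall that

$$x\,\mathrm{He}_{r-1}=\mathrm{He}_r+(r-1)\mathrm{He}_{r-2},\qquad\mathrm{He}_{r-1}'=(r-1)\mathrm{He}_{r-2}.$$

Let $s$ be the sign of $\mathrm{He}_{r-2}(0)$. If $b$ is slightly larger than $r-1$, it follows that

$$\Lambda=s(\mathrm{He}_r+b\,\mathrm{He}_{r-2})>0\quad\text{on }\bar J.$$

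The operator $-\frac12(\partial^2-x\partial)$ is conjugate to $\frac12(-\partial^2+\frac{x^2}4-\frac12)$. Its first Dirichlet eigenvalue on $J$ therefore satisfies

$$\theta_J\le\tfrac12\Bigl(\frac r4+\frac{\pi^2}{4r}-\frac12\Bigr)<\frac r8.\tag{6.1}$$

Let $X=(\epsilon,y,v_1,v_2,\dots)$ have independent coordinates, with $\epsilon$ a symmetric sign and the others uniform on $[0,1]$. Take rapidly increasing integers $n_j$ with $\sum1/n_j\le1/2$. Take pairwise disjoint sets $A_j,A_j'\subset[0,1]$, where $A_j$ and $A_j'$ have measure $n_j^{-\rho}$. Put

$$\phi_j=1_{A_j}(y)-1_{A_j'}(y),\qquad\psi_j=1-n_j1\{v_j\le1/n_j\},$$

$$\tilde h=\sum_j\operatorname{Sym}(\phi_j\otimes\psi_j\otimes\epsilon^{\otimes(r-2)}),\qquad h=s\,\epsilon^{\otimes r}+sb\,\tilde h,$$

where Sym is the average over permutations of the arguments. We have $\|\phi_j\|_q^q\|\psi_j\|_q^q\le4n_j^{q-1-\rho}$. So $h$ is degenerate, and $\|\tilde h\|_q$ can be made as small as we please by the choice of the $n_j$.

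Let $B_j$ be the event that $X_1$ has $\epsilon=1$, $y\in A_j$, and $\psi_i=1$ for all $i$. Then $P(B_j)\ge n_j^{-\rho}/4$. On $B_j$,

$$r\,h(X_1,\cdot)=f+sb\operatorname{Sym}(\psi_j\otimes\epsilon^{\otimes(r-2)}),$$

where

$$f=rs\,\epsilon^{\otimes(r-1)}+sb\sum_i\operatorname{Sym}\bigl(\phi_i\otimes\epsilon^{\otimes(r-2)}+(r-2)\phi_i\otimes\psi_i\otimes\epsilon^{\otimes(r-3)}\bigr)$$

is a degenerate kernel in $L^q$ that does not depend on $j$. With $U'$ formed from $X_2,X_3,\dots$, define the polynomial statistic

$$T_k=k^{-r/2}\bigl(U_k'(h)+U_k'(f)+sb(k-r+2)U_k'(\epsilon^{\otimes(r-2)})\bigr).$$

If $B_j$ occurs and $\psi_j(X_i)=1$ for $2\le i\le n_j+1$, then

$$U_{k+1}(h)=k^{r/2}T_k,\qquad r\le k\le n_j.\tag{6.2}$$

Take $e_1=\epsilon$. The limit process of $T$ is

$$\xi(u)=\Lambda(Z_u^1)+sb\,e^{-ru/2}W_{e^u}(\tilde h).$$

Let $g\ge0$ be the normalized first Dirichlet eigenfunction of $J$, regarded as a function of $z_1$. Let $Q_1$ be the operator belonging to $\xi-a$, where $a>0$. As $a$ and $\|\tilde h\|_2$ tend to zero, $\xi-a$ tends to $\Lambda(Z^1)$ uniformly on $[0,1]$ in probability. Since $\Lambda>0$ on $\bar J$, we get $\liminf\langle g,Q_1g\rangle\ge e^{-\theta_J}$.

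By (6.1) we can therefore fix the $n_j$ so that $\xi-a$ has exponent $\theta\le r/8$ for all small $a>0$. Choose such an $a$ for which (1.7) holds. Since $q>\max(2,r/4)$, Theorem 3 provides $l\ge r$ with

$$P(T_k>0\text{ for }l\le k\le n)\gg n^{-r/8}.$$

Put $n=n_j$ and intersect this event with $\{\phi_j(X_i)=0,\ 2\le i\le n_j+1\}$. This removes probability at most $2n_j^{1-\rho}=o(n_j^{-r/8})$. Every term of $T_k$ that contains $\psi_j$ also contains $\phi_j$, so the intersection is independent of the coordinates $v_j$. It is also independent of $X_1$.

Requiring $B_j$ and $\psi_j(X_i)=1$ for $2\le i\le n_j+1$ thus multiplies its probability by $P(B_j)(1-1/n_j)^{n_j}\gg n_j^{-\rho}$. By (6.2) and Lemma 5.1,

$$P(\tau>n_j)\gg n_j^{-\rho-r/8}.$$

As $\rho+r/8<r/2$, the theorem follows. □

## 7. Extensions

Smooth statistical functionals are polynomial statistics only up to a remainder. The proof tolerates this.

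**Proposition 7.1.** *Assume the hypotheses of Theorem 3. Let $\rho_n$ be $\mathcal F_n$-measurable random vectors such that, for some $\varepsilon>0$,*

$$P\bigl(\sup\nolimits_{k\ge N}|\rho_k|>N^{-\varepsilon}\bigr)\ll N^{-\theta-\varepsilon}.$$

*Then the conclusions of Theorem 3 hold for $T_n+\rho_n$, with the same $p^*$ and $\theta$.*

*Proof.* Replace $\beta$ by a number smaller than both $\beta$ and $\varepsilon$, and put

$$\omega_N=N^\beta P_N\bigl(\sup\nolimits_{k\ge N}|\rho_k|>N^{-\varepsilon}\bigr).$$

Then $E\omega_N\ll N^{-\theta}$. Lemma 2.3 holds for $T+\rho$, with $R_N^q+\omega_N$ in place of $R_N^q$ in (a).

Section 4 uses only this lemma and the adaptedness of the statistic; the facts about $R_N$ and $T^N$ are unchanged. Hence (4.2)–(4.4) hold with the same substitution on their right sides. Each step in the proof of Lemma 4.2 now replaces a bound $y$ for $(N/l)^\theta E(R_N^q;S(l,N))$ by $C(y+1)$. So that lemma holds for $R_n^q+\omega_n$, and the rest of the proof applies as it stands. □

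## 8. Examples

**8.1.** Let $s_k^2$ be the unbiased sample variance of observations with variance $\sigma^2>0$ and $E|X_1|^{4+\varepsilon}<\infty$. The kernel $\frac12(x-y)^2$ has rank one unless $(X_1-EX_1)^2$ is constant. So

$$P(s_k^2>\sigma^2\text{ for }2\le k\le n)\sim Cn^{-1/2},$$

except when $X_1$ takes two values with equal probabilities. In that case the rank is two and the probability is asymptotic to $C/n$. This exception is the coin tossing problem of [1, 3].

**8.2.** Let $X_1$ be real, centred and not zero, with $E|X_1|^q<\infty$ for some $q>\max(2,m)$. The stopping time considered in [6] is

$$\tau_m=\min\Bigl\{n\ge m:\sum_{i_1<\dots<i_m\le n}X_{i_1}\cdots X_{i_m}\ge0\Bigr\}.$$

Theorem 1 with $h=-x_1\cdots x_m$ gives $P(\tau_m>n)\sim Cn^{-m/2}$. In particular, $E\tau_m^p$ is finite exactly when $p<m/2$.

**8.3.** Let the observations be pairs with independent coordinates and continuous marginal distribution functions. Kendall's coefficient has a bounded centred kernel of rank one. Hoeffding's statistic $D_n$ [15] has a bounded centred kernel of order five and rank two. The probabilities that they stay positive up to sample size $n$ are asymptotic to positive multiples of $n^{-1/2}$ and $n^{-1}$ respectively.

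**8.4.** Pearson's statistic with $L\ge2$ cells of positive probability has the form $V_k/k$ for a degenerate kernel. So do the Cramér–von Mises and Anderson–Darling statistics for a uniform sample. The first two kernels are bounded, and the third is

$$h(x,y)=-1-\log\max(x,y)-\log(1-\min(x,y)).$$

All three satisfy the hypotheses of Corollary 2. Under the null hypothesis their means are $L-1$, $1/6$ and $1$. Each statistic exceeds its mean at all sample sizes from 2 to $n$ with probability asymptotic to a positive multiple of $1/n$.

The multinomial likelihood ratio statistic differs from Pearson's by $O(k|\hat p_k-p|^3)$ when the vector $\hat p_k$ of relative frequencies is near the vector $p$ of cell probabilities. By Hoeffding's inequality, $|\hat p_k-p|\le k^{-2/5}$ for all $k\ge N$, outside an event whose probability decays faster than any power of $N$. By Proposition 7.1, for each large $l$ this statistic exceeds $L-1$ at all sample sizes from $l$ to $n$ with probability asymptotic to $C_l/n$, where $C_l>0$.
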